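# Block-Level Sampling for Histograms with Data-Dependent Bucket Separators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chaudhuri, Das and Srivastava computed the error of a $k$-bucket histogram built from $R$ random disk blocks, assuming that the bucket separators do not depend on the sample. They left open the analysis of equi-depth and maxdiff histograms, which violate this assumption. We remove the assumption, for $k\ge16$ and sampling with replacement.

Let $H$ be the maximum of their layout measure *Hist_Badness* over $k$-bucket partitions, and let $h\ge\max(H,1/R)$. On every layout, the squared variance-error, maximized over all separators, has expectation
$$O\Big(\frac{kh}{R}\Big(\ln\ln k+\ln_+\frac1{kh}\Big)\Big).$$
For every $k$ and $h\le1$, some table attains this order once $R$ is large. When $h=\Omega(1/k)$ and $Rh\ge k^{\Omega(1)}$, the factor multiplying $kh/R$ is at most $(2+o(1))\ln\ln k$. For large odd $k$ and large $R$, maxdiff and v-opt histograms reach this factor on tables with very large blocks. Equi-depth histograms, in contrast, always achieve $O(kh/R)$. We also give a two-phase algorithm that meets an error target with high probability for any bucketing algorithm.

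## 1. INTRODUCTION

Database systems build histograms from samples of whole disk blocks, because reading scattered tuples is expensive. The accuracy of such a histogram depends on how the tuples are grouped into blocks. Theorem 1 of Chaudhuri, Das and Srivastava [2] quantifies this dependence. For a fixed partition $\Pi$ into $k$ buckets and a sample of $R$ blocks, the expected squared cross-validation error is $2kH(\Pi)/R$, where $H(\Pi)$ is a measure of the layout called *Hist_Badness*. The expected squared error of the histogram itself is half of this.

The difficulty is that practical algorithms choose $\Pi$ from the sample whose counts they report. They may therefore put separators exactly where the sample is misleading. The authors of [2] pose the analysis of such histograms as an open problem, and they also suggest looking for a high-probability guarantee. In this paper we address both questions.

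Let $H=\max_\Pi H(\Pi)$, let $k\ge16$ and $h\ge\max(H,1/R)$, and put
$$\Lambda(h)=\ln\ln k+\ln_+\frac1{kh},\qquad \ln_+x=\max(\ln x,0).$$
Our main result, Theorem 1, bounds the expected squared error by $O(kh\Lambda(h)/R)$, even if an adversary who knows both the table and the sample chooses the separators. The factor $\Lambda(h)$ involves neither the block size nor the size of the domain. Theorem 4 shows that, for $h\le1$ and large $R$, both of its terms are necessary.

The standard bucketing algorithms behave differently from one another. For equi-depth histograms we prove the bound $O(kh/R)$, so the formula of [2] survives as an upper bound, up to a constant, when $H\ge1/R$ (Theorem 2). For maxdiff and v-opt histograms it does not. On suitable tables, with large odd $k$, large $R$ and very large blocks, their expected squared error is $(2+o(1))\ln\ln k$ times $kH/R$ (Theorems 1 and 5).

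Section 2 reviews earlier work. Section 3 proves the upper bounds and gives the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. RELATED WORK

Sample sizes for equi-depth histograms under uniform-random sampling were derived in [3, 7]. Maxdiff and v-opt histograms are described in [11]. For block-level samples, cross-validation was proposed in [3] and analyzed for fixed separators in [2]. One can always return to fixed separators by recounting the buckets on a fresh sample. That changes the histogram, however, and it gives no guarantee that holds for all partitions at once.

The closest recent work is by Narayanan, Rozhoň, Tětek and Thorup [9]. They give nearly instance-optimal block-sampling algorithms for the $\ell_\infty$ and Kolmogorov–Smirnov distances. A Kolmogorov–Smirnov guarantee covers all separators, but converting it into a variance-error of $\Delta$ calls for accuracy $\Delta/2k$. On a clustered table with many equally frequent values, this takes order $k^2/\Delta^2$ blocks. By Theorem 1, $O(k\ln\ln k/\Delta^2)$ blocks suffice. Our algorithm follows [2, 9] in estimating a variance parameter from a first sample.

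Iterated logarithms in maxima over partitions go back to Taylor's work on Brownian motion [13]. Qian [12], completing work of Dudley, showed that the 2-variation of the empirical process of $R$ independent points from a continuous distribution has order $\ln\ln R$. Lewko and Lewko [8] found the constant 2 for partial sums of independent, identically distributed variables. These results do not cover blocks of dependent tuples, and they have no counterpart of the parameter $H$. To our knowledge, no sharp bound in terms of $H$ was known.

We borrow several techniques. Covering intervals by overlapping dyadic windows and summing the exceptional contributions follows [8, 13]. The time change is a standard device from [6]. Chaining with adaptive truncation is due to Ossiander [10], and Lemma 1 is a version for random measures of Dudley's bound on $p$-variation for $p>2$ [4]. The additional ingredient is that a block can exceed the table's distribution by a lot, but can fall below it only by the table's own mass. Lemma 5 uses this asymmetry to replace assumptions on higher moments.

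## 3. HISTOGRAM CONSTRUCTION

### 3.1 Preliminaries

#### 3.1.1 Error-Metrics

The table consists of blocks of $b$ tuples over an ordered domain. Identify a block with the probability measure $\nu$ of its values. For a uniformly random block, $\mu=E\nu$ is the distribution of the table. Draw $R$ blocks $\nu_1,\dots,\nu_R$ with replacement, and define
$$X=\nu-\mu,\qquad S=\sum_{j=1}^R X_j,\qquad \sigma^2(I)=EX(I)^2 .$$
A *partition* $\Pi$ consists of at most $k$ intervals. Write $\|f\|_\Pi^2=\sum_{I\in\Pi}f(I)^2$. The variance-error and *Hist_Badness* of [2] are
$$\Delta_{var}(\Pi)=\frac{\sqrt k}{R}\|S\|_\Pi,\qquad H(\Pi)=\sum_{I\in\Pi}\sigma^2(I).$$

#### 3.1.2 Problem Formulation

We want to bound $\Delta_*=\max_\Pi\Delta_{var}(\Pi)$ in terms of $H=\max_\Pi H(\Pi)$. The cross-validation error is $\Delta^{CV}_{var}=\sqrt k\,\|S-S'\|_\Pi/R$, where $S'$ comes from an independent sample of $R$ blocks. If $\Pi$ is chosen from the first sample, then
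$$E\big[(\Delta^{CV}_{var})^2\mid\text{first sample}\big]=\Delta_{var}(\Pi)^2+kH(\Pi)/R. \tag{1}$$
So our bounds in expectation carry over to cross-validation.

Throughout this section, $k\ge16$ and $h\ge\max(H,1/R)$. We write $\lesssim$ for an inequality up to an absolute constant.

It is convenient to make the domain continuous. Replace each value $v$ by a half-open *segment* of $(0,1]$ of length $\mu(v)$, keeping the order, and spread each block's mass on $v$ uniformly over that segment. Then $\mu$ is Lebesgue measure, and $\Delta_*$ can only increase. The value of $H$ is unchanged. Indeed, when the ordered separators are confined to given closed segments, $H(\Pi)$ is a convex function on a polytope whose vertices put all separators at segment endpoints.

Let $k_0=\lfloor(k-1)/2\rfloor\ge k/3$. Any $k_0$ disjoint intervals are buckets of a single partition. Consequently,
$$\sum_i\sigma^2(I_i)\le4h\quad\text{for any $k+1$ or fewer disjoint intervals }I_i. \tag{2}$$
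Also, fewer than $k_0$ disjoint intervals can each have $\sigma^2>3h/k$. Define $\omega(t)$ as the maximum of $\sum_i(\sigma^2(I_i)-3h/k)_+$ over finite disjoint families in $(0,t]$. Families of $k_0$ intervals suffice, so $\omega$ is continuous and nondecreasing, with $\omega(1)\le h$. Writing $\omega(I)$ for its increment over $I$, we have
$$\sigma^2(I)\le\omega(I)+3h/k. \tag{3}$$

#### 3.1.3 Probabilistic Tools

Let $Y_1,\dots,Y_R$ be i.i.d. centered random bounded functions taking finitely many values. Let $\|\cdot\|$ be the supremum norm, $Z=\|\sum_jY_j\|$, and $v\ge R\sup_aEY_1(a)^2$. Einmahl and Li [5, Theorem 4 of the arXiv version] prove that, for $\eta,t>0$,
$$\Pr[Z\ge2EZ+t]\le\exp\Big(-\frac{t^2}{(2+\eta)v}\Big)+C_\eta\frac{R\,E\|Y_1\|^3}{t^3}. \tag{4}$$
If $\|Y_1\|\le B$, Bousquet's inequality [1] implies
$$\Pr\big[Z>2EZ+\sqrt{2vx}+2Bx\big]\le e^{-x}. \tag{5}$$
If in addition the index $a$ takes only $m$ values, Bernstein's inequality gives
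$$EZ\lesssim\sqrt{v\ln 2m}+B\ln2m. \tag{6}$$

For a $\{0,1\}$-valued function $\chi$ of a block, put $S^\chi=\sum_j(\chi_jX_j-E\chi X)$. Thus $S=S^\chi+S^{1-\chi}$.

**LEMMA 1.** *Let $J$ be an interval and $U=\chi\cdot(\nu(J)+\mu(J))$. Let $V^3$ be the supremum of $\sum_i|S^\chi(I_i)|^3$ over disjoint intervals $I_i\subseteq J$. For $2\le p\le4$,*
$$EV^p\lesssim(R\,EU^2)^{p/2}+R\,EU^p .$$

PROOF. By symmetrization, we may replace $S^\chi$ by $\sum_j\epsilon_j\chi_jX_j$, with independent random signs $\epsilon_j$. Condition on the blocks. For $J=(a,a']$, let $\phi(t)=\sum_j\chi_j(\nu_j+\mu)((a,t])^2$.

The signed sum over $(s,t]$ is sub-Gaussian with variance parameter at most $\phi(t)-\phi(s)$. Apply Kolmogorov's continuity theorem, with eighth moments, in the time $\phi$. It bounds all these sums by $K\phi(a')^{1/6}(\phi(t)-\phi(s))^{1/3}$, where $EK^8\lesssim1$.

Hence $EV^p\lesssim E(\sum_jU_j^2)^{p/2}$. Rosenthal's inequality for nonnegative variables finishes the proof. □

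### 3.2 Formal Analysis for Arbitrary Separators

We first choose a coordinate in which variance is controlled by length. Put $M=1+1/(kh)$.

**LEMMA 2.** *There is a continuous increasing change of coordinate from $(0,1]$ into $(0,1]$ such that, with $|I|$ denoting the new length,*
$$\mu(I)\le3|I|,\qquad\sigma^2(I)\le3h|I|+3h/k,\qquad E\nu(I)^2\le21hM|I|\ \text{ if }|I|\le2/k .$$

PROOF. Cut $(0,1]$ into $k$ equal cells $C$, and let $G(t)=\sum_CE\nu(C\cap(0,t])^2$. Then $G(1)\le h+1/k=hM$. Use the coordinate
$$\tfrac13\big(t+\omega(t)/h+G(t)/(hM)\big).$$
The first bound is immediate, and the second is (3).

If $|I|\le2/k$, then $I$ meets at most seven cells. The function $\nu(\cdot)^2$ is superadditive, so $E\nu(I)^2$ is at most seven times the increment of $G$ over $I$. □

We use this coordinate for the rest of Section 3.2, extending all measures by zero. Define
$$L=\lceil\log_2k\rceil,\quad P=3\lceil\log_2M\rceil,\quad D=L+P,\quad s_l^2=48Rh\,2^{-\min(l,L)-(l-D)_+}.$$
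The sequence $s_l$ decreases geometrically, except that it is constant for $L\le l\le D$. Since $Rh\ge1$, we have $s_l\ge6\cdot2^{-l/2}$. Lemma 2 therefore gives
$$R\sigma^2(I)\le s_l^2\quad\text{and}\quad\mu(I)\le2^{-l/2}s_l\qquad\text{whenever }|I|\le2^{1-l}. \tag{7}$$

The *windows* of level $l$ are the intervals $(i2^{-l},(i+2)2^{-l}]$ with $0\le i<2^l$. They form two disjoint families, according to the parity of $i$. Every interval of length at most $2^{-l}$ starting in $[0,1)$ lies in one of them.

A block is *light* for a window $J$ of level $l$ if $\nu(J)\le2s_l$, and *heavy* otherwise. Let $\chi$ indicate the light blocks, and write $S^J=S^\chi$.

**LEMMA 3.** *For a window $J$ of level $l\le D$,*
$$E\sup_{I\subseteq J}|S^J(I)|\lesssim e_l:=s_l+s_L\sqrt P .$$

PROOF. It suffices to treat intervals $(a,t]$, where $a$ is the left end of $J$. For $i\ge0$, put
$$m_i=l+2^i-1,\qquad a_i=2^{1-i/2}s_{m_i}.$$
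Cut $J$ into equal parts of length $2^{1-m_i}$. Let $J_i$ be the part containing $t$, and let $\pi_i$ be its left end. By (7), $a_i\ge2\mu(J_i)$.

Let $\chi^{(i)}$ indicate that $\nu(J_u)\le a_u$ for all $u\le i$. Then $\chi^{(0)}=\chi$. Telescoping, with a remainder that tends to zero uniformly, gives
$$\chi X((a,t])=\sum_{i\ge1}\chi^{(i-1)}X((\pi_{i-1},\pi_i])+\sum_{i\ge1}(\chi^{(i-1)}-\chi^{(i)})X((\pi_i,t]).$$

The $i$th term $f$ of the first sum satisfies $|f|\le a_{i-1}$ and $R\,Ef^2\le s_{m_{i-1}}^2$.

The $i$th term of the second sum is at most $g=(\chi^{(i-1)}-\chi^{(i)})\nu(J_i)$ in absolute value. When $g\ne0$, we have $a_i<g\le a_{i-1}$ and $g\le2X(J_i)$. Hence
$$R\,Eg^2\le4s_{m_i}^2,\qquad R\,Eg\le 4s_{m_i}^2/a_i=2^{1+i/2}s_{m_i}.$$
The centered sample sum of this term is at most $|\sum_j(g_j-Eg)|+2R\,Eg$ in absolute value.

Both $f$ and $g$ depend on $t$ only through $J_i$, which has fewer than $2^{2^i}$ possible values. By (6), the expected supremum is $\lesssim\sum_{i\ge0}2^{i/2}s_{m_i}$. Finally, the definition of $s_l$ gives $s_{l+d}\le2^{-d/4}s_l+s_L\mathbf 1\{d<2P\}$, so this sum is $\lesssim e_l$. □

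We measure the non-Gaussian behavior of a window $J$ of level $l$ by
$$\psi_J=R\,E\Psi(y_J,s_l),\qquad y_J=\sup_{I\subseteq J}|X(I)|,\qquad\Psi(y,s)=\min(y^3/s,\ sy).$$
A light block has $y_J\le2s_l$. Therefore
$$R\,E\chi y_J^3\le4s_l\psi_J. \tag{8}$$

**LEMMA 4.** *Let $J$ be a window of level $l\le D$, and let $x\ge0$ and $0<\eta\le1$. There is a random variable $\xi_J\ge0$ with $E\xi_J^2\le C_\eta(s_l^2e^{-x}+\psi_J)$ such that, for all $I\subseteq J$,*
$$|S^J(I)|\le\sqrt{(2+\eta)x\,\big(R\sigma^2(I)+\eta s_l^2\big)}+Ce_l+\xi_J .$$

PROOF. Write $s=s_l$. For $1\le i\le\lceil1/\eta\rceil$, let $Z_i$ be the supremum of $|S^J(I)|$ over the intervals $I\subseteq J$ with $R\sigma^2(I)\le i\eta s^2$. Put $u_i=\sqrt{(2+\eta)x\,i\eta s^2}$.

Since $i\eta\le2$, (4) and (8) give
$$\Pr[Z_i\ge2EZ_i+u_i+s+t]\le e^{-x}e^{-t^2/6s^2}+C_\eta\frac{s\psi_J}{(s+t)^3}.$$
Set $\xi_J=\max_i(Z_i-2EZ_i-u_i-s)_+$. Integrating the tail bounds against $2t\,dt$ gives the bound on $E\xi_J^2$. For a given $I$, use the smallest admissible $i$, and bound $EZ_i$ by Lemma 3. □

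Bounding $\sum\psi_J$ separately at each level would lose a factor of $\log k$. Instead, we charge many levels to a single coarser level.

Let $l_0=\lceil\log_2(2Rh)\rceil$ and $l_{i+1}=\lfloor3l_i/2\rfloor+1$. The *anchor* $l^*$ of a level $l\le D$ is the largest of $0,l_0,l_1,\dots$ that does not exceed $\min(l,L)$. The number of distinct anchors is $O(\rho)$, where
$$\rho=1+\ln_+\frac{\ln k}{\ln(2Rh)} .$$
For each window $J$ of level $l$, fix a window $J^*\supseteq J$ of level $l^*$. These anchors satisfy
$$\mu(J^*)\le s_l,\qquad\sum_{l\le D}\frac{s_{l^*}^2}{s_l}\lesssim PRh,\qquad\sum_{\text{anchor windows }K}R\,EX(K)^2\lesssim\rho Rh. \tag{9}$$

To check the first two claims, consider three cases.

- If $l\le L$ and $l<l_0$, then $s_l>1$. These terms form a geometric series with sum $\lesssim Rh$.
- If $l_0\le l\le L$, then $l^*\ge2l/3$. Thus $\mu(J^*)\le6\cdot2^{-l/2}\le s_l$, and $s_{l^*}^2/s_l\lesssim\sqrt{Rh}\,2^{-l/6}$.
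- Each of the $P$ remaining levels repeats the values at level $L$.

The third claim holds because, by (7), each anchor level contributes at most $48Rh$.

**LEMMA 5.** *Summing over all windows of levels at most $D$, we have $\sum_J\psi_J\lesssim(\rho+P)Rh$.*

PROOF. Fix a block, a level $l$, and a window $K=(a,a']$ of level $l^*$. Consider the windows $J$ of level $l$ with $J^*=K$.

Suppose first that $\nu(K)\ge2\mu(K)$. Then $\sum_Jy_J\le2(\nu(K)+\mu(K))\le6X(K)$, so
$$\sum_J\Psi(y_J,s_l)\le\Psi(6|X(K)|,s_l).$$
For every $y\ge0$ we have $\sum_{l\le D}\Psi(y,s_l)\lesssim y^2$, apart from the $P$ levels above $L$, each of which adds at most $y^2$. Those $P$ levels share one anchor. By (7) and (9), this case contributes $\lesssim(\rho+P)Rh$ in total.

Suppose now that $\nu(K)<2\mu(K)$, and put $x(t)=X((a,t])$. Since $\nu$ is nonnegative, $dx\ge-d\mu$, and therefore $d(x^3)\ge-3x^2\,d\mu$. The total variation of $x^3$ on $K$ is thus at most
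$$X(K)^3+6\int_Kx^2\,d\mu .$$
We have $X(K)^3\le\mu(K)X(K)^2$, and $|p-q|^3\le4|p^3-q^3|$ for all real $p,q$. Applying these facts to the two disjoint families of windows gives
$$\sum_Jy_J^3\le8\mu(K)X(K)^2+48\int_Kx^2\,d\mu .$$
By (7), $R$ times the expectation of the right side is at most $56\mu(K)s_{l^*}^2$.

The windows $K$ of one level have total $\mu$-mass at most 2. Dividing by $s_l$ and summing, we find that this case contributes $\lesssim\sum_ls_{l^*}^2/s_l\lesssim PRh$. □

**THEOREM 1.** *Let $k\ge16$, $h\ge\max(H,1/R)$ and $0<\varepsilon\le1$. For every table,*
$$E\Delta_*^2\le\frac{kh}{R}\left[(2+\varepsilon)\ln\ln k+C_\varepsilon\Big(1+\ln_+\frac1{kh}+\ln_+\frac{\ln k}{\ln(2Rh)}\Big)\right],$$
*where $C_\varepsilon$ depends only on $\varepsilon$. In particular, $E\Delta_*^2\lesssim kh\Lambda(h)/R$.*

PROOF. Let $\Pi$ be any partition. A bucket $I$ is *regular* if $2^{-l-1}<|I|\le2^{-l}$ for some $l<D$. In that case, assign it to a window of level $l$ containing it. Otherwise $I$ is *short*, and we assign it to a window of level $D$ containing it. Each window receives at most three regular buckets.

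Write $l(I)$ for the assigned level. Since $\sum_I|I|\le1$ and $k2^{-L}\le1$,
$$\sum_Is_{l(I)}^2\le144Rh,\qquad\sum_Ie_{l(I)}^2\lesssim PRh. \tag{10}$$
We bound three contributions. Every random bound below is independent of the choice of $\Pi$.

*Heavy blocks.* For a window $J$ of level $l$, let $w=(1-\chi)\nu(J)$. A heavy block satisfies
$$2s_l<w\le2X(J),\qquad sw\le2\Psi(y_J,s)\ \text{ for }s=s_l,\qquad |X(I)|\le w\ \text{ for }I\subseteq J .$$
Hence $R\,Ew\le R\,Ew^2/(2s_l)\le2s_l$. The sum $F_J=\sum_{i\ne j}w_iw_j$ therefore has
$$EF_J\le2s_lR\,Ew\le4\psi_J .$$
For $I\subseteq J$ we also get
$$|S(I)-S^J(I)|\le2s_l+W(I),\qquad W(I)=\sum_{j\text{ heavy for }J}|X_j(I)| .$$

Expand $\sum_IW(I)^2$, using for each $I$ its assigned window. A heavy block has total variation at most $2w$ on $J$, so the off-diagonal terms sum to at most $2\sum_JF_J$.

For the diagonal terms, (9) shows that a block heavy for $J$ has $\nu(J^*)\ge2\mu(J^*)$. The total variation of $X$ on $J^*$ is then at most $3X(J^*)$. Since the buckets are disjoint,
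$$\sum_IW(I)^2\le2\sum_JF_J+9\sum_j\sum_{\text{anchor windows }K}X_j(K)^2 .$$
By Lemma 5 and (9), the right side has expectation $\lesssim(\rho+P)Rh$.

*Light blocks in regular buckets.* Apply Lemma 4 at level $l$ with $x=\ln L+(l-L)_+$. The squares of its leading terms sum to at most
$$(2+\eta)\big[(1+144\eta)Rh\ln L+96PRh\big]. \tag{11}$$
Here we used $H(\Pi)\le h$ and (10). We also used that each of the at most $k$ buckets at a level above $L$ has $R\sigma^2(I)+\eta s_l^2\le2s_L^2$.

For these choices of $x$, we have $\sum_{l<D}2^ls_l^2e^{-x}\lesssim Rh$. Lemma 5 then gives $E\sum_J\xi_J^2\le C_\eta(\rho+P)Rh$.

*Light blocks in short buckets.* Use $z^2\le s_L^2+|z|^3/s_L$. The sum of $S^J(I)^2$ over short buckets is at most $48Rh+\sum_JV_J^3/s_L$, where $J$ ranges over level $D$ and $V_J$ is the variation in Lemma 1.

Put $\beta=RhM2^{-D}$. Lemma 2 gives $R\,EU^2\lesssim\beta$ and $R\mu(J)^2\lesssim\beta$. Also $U\le\chi\cdot(y_J+2\mu(J))$, so (8) gives $R\,EU^3\lesssim s_L\psi_J+\beta^{3/2}$. Lemma 1 yields
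$$E\sum_JV_J^3/s_L\lesssim\sum_J\psi_J+RhM^{3/2}2^{-P/2}\lesssim(\rho+P)Rh .$$

Combine the three contributions with (10) and Minkowski's inequality. This shows that $\max_\Pi\|S\|_\Pi$ is at most the square root of (11) plus a random variable $\Xi$ with $E\Xi^2\le C_\eta(\rho+P)Rh$.

Now square, using $(a+a')^2\le(1+\eta)a^2+(1+1/\eta)a'^2$, and choose $\eta$ small in terms of $\varepsilon$. The theorem follows from $\ln L\le\ln\ln k+1$ and $P\lesssim1+\ln_+(1/kh)$. The final assertion uses $\rho\lesssim\ln\ln k$. □

Theorem 1 has two immediate consequences:

1. For a given $h$, the bound of order $1/R$ used in [2] to choose a sample size holds for every bucketing algorithm once $R\ge1/h$, at the price of the factor $\Lambda(h)$.
2. If $kh\ge c$ and $Rh\ge k^c$ for a fixed $c>0$, this price is at most $(2+o(1))\ln\ln k$ as $k\to\infty$.

### 3.3 Equi-Depth Histograms

The $i$th equi-depth separator is the smallest value at which the cumulative fraction of the sample reaches $i/k$. Repeated separators produce empty buckets. For this rule the factor $\Lambda(h)$ disappears.

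**THEOREM 2.** *Let $k\ge16$ and $h\ge\max(H,1/R)$. For every table, the equi-depth histogram satisfies $E\Delta_{var}^2\lesssim kh/R$.*

PROOF. Return to the coordinate in which $\mu$ is Lebesgue measure. Let $\hat F(t)=t+S((0,t])/R$ be the distribution function of the sample. For $0<i<k$, let $t_i$ be the first point with $\hat F(t_i)=i/k$. Set $t_0=0$ and $t_k=1$.

Each interval $K_i=(t_{i-1},t_i]$ has sample mass $1/k$. The $i$th separator is the right end of the segment $A_i$ containing $t_i$. Take $A_0$ and $A_k$ to be empty.

The measure $S$ is spread uniformly on each segment. So the $i$th bucket has error at most $|S(K_i)|+|S(A_{i-1})|+|S(A_i)|$, and any one segment occurs in at most two of these bounds for nonempty buckets. It suffices to show that
$$\sum_iS(K_i)^2+\sum_{A\in\{A_i\}}S(A)^2$$
has expectation $\lesssim Rh$, where the second sum is over distinct segments.

There are at most $k$ segments longer than $1/k$. By (2), they contribute at most $4Rh$. Call the other segments *short*.

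*Intervals with $\mu(K_i)\ge8/k$.* Such an interval has $|S(K_i)|\le R\mu(K_i)$. It contains a dyadic interval $Q$ with $\mu(Q)\ge\mu(K_i)/4\ge2/k$. This $Q$ is *deficient*, meaning that its sample mass is at most $\mu(Q)/2$. We must therefore bound $R^2\sum\mu(Q)^2$ over disjoint deficient dyadic intervals of length at least $2/k$.

Let $\tau=\omega+3h\mu$. This measure has total mass at most $4h$, and (3) gives $\sigma^2(Q)\le\tau(Q)$ for these intervals. Call a dyadic interval *free* if $R\mu(Q)^2\le\tau(Q)$. The intervals contained in free intervals contribute at most $4Rh$, as one sees by summing over maximal free intervals.

The remaining dyadic intervals of length at least $2/k$ form a finite tree $\mathcal T$. The standard lower-tail bound for nonnegative variables gives
$$\Pr[Q\text{ deficient}]\le\exp\Big(-\frac{R\mu(Q)^2}{8E\nu(Q)^2}\Big)\lesssim\Big(\frac{\tau(Q)+\mu(Q)^2}{R\mu(Q)^2}\Big)^2 .$$
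The expected contribution of $\mathcal T$ is thus $\lesssim\sum_{\mathcal T}(f(Q)+\mu(Q)^2)$, where $f=\tau^2/\mu^2$.

We have $\sum_{\mathcal T}\mu(Q)^2\le2\le2Rh$. The values of $f$ on the two children of $Q$ sum to at least $2f(Q)$. Hence $\sum_{\mathcal T}f\le\sum f(Q')$, where $Q'$ ranges over the children of members of $\mathcal T$ that lie outside $\mathcal T$. These children are disjoint and their parents are not free, so $f(Q')\le4R\tau(Q')$. It follows that $\sum_{\mathcal T}f\le16Rh$.

*The remaining intervals and the short segments.* Assign each $t_i$ to a nearest grid point $g(i)\in\{0,1/k,\dots,1\}$. Define
$$N_g=(g-9/k,\,g+9/k],\qquad v_g=\max_{I\subseteq N_g}\sigma^2(I).$$
By (2), $\sum_gv_g\lesssim h$. The remaining $K_i$ and the short $A_i$ lie in $N_{g(i)}$.

If at least 37 indices are assigned to $g$, then $N_g$ has sample mass at least $2\mu(N_g)$. The total variation of $S$ on $N_g$ is then at most $3S(N_g)$. These indices contribute at most $18S(N_g)^2$, and the expectations of these bounds sum to $\lesssim Rh$.

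For any $g$, let $O_g$ be the maximum, over indices assigned to $g$, of
$$|S(\text{interval between $g$ and $t_i$})|+|S(A_i)|\,\mathbf 1\{A_i\text{ short}\}.$$
For a remaining $K_i$, we can bound $|S(K_i)|$ by $O_{g(i-1)}+O_{g(i)}$ plus the errors of at most nine grid cells. The indices at grid points with at most 36 indices therefore contribute $\lesssim\sum_gO_g^2+\sum_{\text{cells }C}S(C)^2$. The second sum has expectation at most $Rh$. It remains to prove
$$EO_g^2\lesssim R(v_g+h/k). \tag{12}$$

Let $\chi$ now indicate $\nu(N_g)\le2\mu(N_g)$. For the part $S^{1-\chi}$, apply Lemma 1 on $N_g$ with $p=2$. Here $U\le3|X(N_g)|$, so this part contributes $\lesssim Rv_g$.

For the part $S^\chi$, let $d\le1/2k$ be the largest distance from $g$ of an assigned point. For $z\le1/2k$, let $Y(z)$ be the supremum of $|S^\chi(I)|$ over two kinds of intervals: the subintervals of $(g-z,g+z]$, and the at most two short segments containing $g\pm z$. If $d\le z$, this part of $O_g$ is at most $2Y(z)$.

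All summands in $Y(z)$ are $O(1/k)$, and $Rh/k\ge1/k^2$. Lemma 1 with $p=4$, together with a direct fourth-moment bound for the two segments, gives
$$\big(EY(z)^4\big)^{1/2}\lesssim R(v_g+z^2+h/k). \tag{13}$$

Put $z_u=\min(2^u\sqrt{h/k},\,1/2k)$ for $u\ge0$. The event $d>z_u$ is possible only if $z_u<1/2k$. In that case $R\ge1/h>k$, and so $Rz_u\ge2^u\sqrt{Rh}$.

Suppose an assigned point satisfies $t_i>g+z_u$. If $i/k\le g$, then $\hat F(g+z_u)\le g$. Otherwise $\hat F(g+1/2k)\ge g+1/k$. The case $t_i<g-z_u$ is symmetric. So $d>z_u$ forces $|S((0,t])|\ge Rz_u$ at one of four fixed points $t$. Prefixes have variance at most $h$, and Bernstein's inequality gives
$$\Pr[d>z_u]\le8\exp(-2^u/3).$$

Split according to the first $u$ with $d\le z_u$, and apply Cauchy–Schwarz and (13). The second moment of this part of $O_g$ is
$$\lesssim R(v_g+h/k)\Big(1+\sum_{u\ge0}4^ue^{-2^u/6}\Big).$$
This proves (12). □

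### 3.4 A Two-Phase Algorithm

Since $H$ is unknown in practice, we estimate it in a first phase. Figure 1 gives the algorithm. The maximum in Step 2 is additive over buckets, so dynamic programming on the sorted sample computes it in polynomial time.

> **Algorithm UNIFORM-2PHASE**
>
> *Input:* target $0<\Delta\le1$ and failure probability $0<\delta<1$. Put $\theta=\Delta/\sqrt k$.
>
> *Phase I:*
> 1. Draw $R_1=\lceil8\ln(2/\delta)/\theta\rceil$ pairs of blocks $(\nu_j,\nu_j')$.
> 2. Compute $\hat H=\max_\Pi\frac1{2R_1}\sum_j\|\nu_j-\nu_j'\|_\Pi^2$, and set $\hat h=2\hat H+\theta$.
>
> *Phase II:*
>
> 3. Draw $R=\lceil C\hat h(\Lambda(\theta)+\ln(2/\delta))/\theta^2\rceil$ fresh blocks.
> 4. Build a histogram on these blocks with any bucketing algorithm.

**Figure 1: Two-phase sampling for arbitrary separators**

**THEOREM 3.** *Let $k\ge16$, and let $C$ be a sufficiently large absolute constant. With probability at least $1-\delta$, the second sample has $\Delta_*\le\Delta$. The expected number of blocks read is*
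$$O\Big(\Big(\frac{kH}{\Delta^2}+\frac{\sqrt k}{\Delta}\Big)\Lambda(\theta)\Big(\Lambda(\theta)+\ln\frac2\delta\Big)\Big).$$

PROOF. For a partition attaining $H$, the variables $\frac12\|\nu_j-\nu_j'\|_\Pi^2$ lie in $[0,1]$ and have mean $H$. If $H\ge\theta$, a Chernoff bound gives $\hat h\ge H$ with probability at least $1-\delta/2$. If $H<\theta$, this holds always. Condition on a first sample with $\hat h\ge H$, and note that $R\hat h\ge1$.

The quantity $\max_\Pi\|S\|_\Pi$ is the supremum of $\sum_{I\in\Pi}c_IS(I)$ over partitions and unit vectors $c$. Each block's contribution has variance at most $H$ and magnitude at most $\sqrt2$. Put $x=\ln(2/\delta)$. By Theorem 1 and (5), with probability at least $1-\delta/2$,
$$\Delta_*/\sqrt k\lesssim\sqrt{\hat h(\Lambda(\theta)+x)/R}+x/R\lesssim\theta/\sqrt C .$$
This proves correctness.

For the cost, averaging over random signs gives
$$2R_1\hat H\le E_\epsilon\max_\Pi\Big\|\sum_j\epsilon_j(\nu_j-\nu_j')\Big\|_\Pi^2 .$$
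Each difference $\nu_j-\nu_j'$ is symmetric, so the signs can be dropped after taking expectations. Theorem 1 with $h=H+\theta$ then gives $E\hat H\lesssim(H+\theta)\Lambda(\theta)$. Substituting into Step 3 gives the stated cost. □

## 4. NEGATIVE RESULTS

### 4.1 Both Logarithmic Terms Are Necessary

Each construction below can be made into an arbitrarily large table by repeating its blocks.

**THEOREM 4.** *For every $k\ge16$ and $0<h\le1$, there is a table with $H\le h$ such that $E\Delta_*^2\gtrsim kh\Lambda(h)/R$ for all sufficiently large $R$.*

PROOF. It suffices to give one table for each term of $\Lambda(h)$. By the central limit theorem and Fatou's lemma, we may calculate with the Gaussian limit of $S/\sqrt R$.

*The term $\ln\ln k$.* Take $2^m$ values, where $m=\lfloor\log_2k\rfloor$, and a rational $p\in[h/2,h]$. A fraction $p$ of the blocks consist of a single value, with all values equally represented. The other blocks contain all values equally often. Then $H\le p$.

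For a dyadic interval $Q$ with halves $Q_1,Q_2$, put
$$Z_Q=\frac{S(Q_1)-S(Q_2)}{\sqrt{Rp\mu(Q)}} .$$
By orthogonality of the Haar functions, these variables are independent standard normals in the limit. Each satisfies $Z_Q^2\ge\ln m$ with probability $\gtrsim1/m$.

Every value has $m$ dyadic ancestors. The maximal intervals with $Z_Q^2\ge\ln m$ therefore cover expected mass $\gtrsim1$. Use their halves as buckets, which is allowed because there are at most $k$ values. Each such $Q$ contributes at least $Rp\mu(Q)(\ln m)/2$ to $\|S\|_\Pi^2$. The expected total is $\gtrsim Rh\ln\ln k$.

*The term $\ln_+(1/kh)$.* Assume $kh\le1$. Put $g=\lceil\sqrt{k/h}/k_0\rceil$ and $m=k_0g$. Then $\sqrt{k/h}\le m\le2\sqrt{k/h}$ and $g\ge2/\sqrt{kh}$.

Take $m$ consecutive pairs of values, and one block for every way of selecting one value from each pair. An interval splits at most two pairs, so $H\le k/(2m^2)\le h$.

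In the limit, the errors of the first values of the pairs are independent normals with variance $R/(4m^2)$. Divide the pairs into $k_0$ groups of $g$. In each group, isolate the first value with the largest absolute error in its own bucket. The expected sum of squares is $\gtrsim k_0R(\ln g)/m^2\gtrsim Rh\ln(1/kh)$. □

### 4.2 Failure of the Fixed-Separator Formula for Maxdiff and V-Opt

The loss does not require an adversarial bucketing algorithm. *Maxdiff* puts its $k-1$ separators at the largest absolute differences between adjacent sample frequencies. *V-opt* minimizes the squared error of replacing each sample frequency by the mean of its bucket.

**THEOREM 5.** *Fix $\varepsilon>0$. For every sufficiently large odd $k$, and every $R$ sufficiently large in terms of $k$ and $\varepsilon$, there is a table with $kH\ge1/10$ on which both maxdiff and v-opt satisfy*
$$E\Delta_{var}^2\ge(2-\varepsilon)\frac{kH}{R}\ln\ln k .$$

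PROOF. We first build a layout with many independent scales. We then add marker values that lead both algorithms to the scale with the largest fluctuation.

Let $q$ be a large fixed power of 4, and put
$$\ell=\lfloor\log_qk_0\rfloor,\qquad\alpha=q^{-\ell/2}/4,\qquad r_i(t)=(-1)^{\lfloor q^it\rfloor}.$$
For each $\zeta\in\{\pm1\}^\ell$, take a block with density
$$1+\alpha\sum_{i=1}^\ell\zeta_iq^{i/2}r_i(t)$$
on $(0,1]$. This density lies in $[1/2,3/2]$.

For an interval $I$ of length $y$, we have $|\int_Ir_i|\le\min(y,q^{-i})$. Summing two geometric series gives
$$\sigma^2(I)\le\alpha^2y\sum_i\min\Big(q^iy,\frac1{q^iy}\Big)\le\alpha^2y\,\frac{q+1}{q-1}.$$
Thus $H\le\alpha^2(q+1)/(q-1)$.

Let $Z_i$ be the sum of $\zeta_i$ over the sample, and let $\Gamma_i$ be the partition into $q^i$ equal cells. The functions $r_i$ are orthonormal, so $\int r_i\,dS=\alpha q^{i/2}Z_i$. By Cauchy–Schwarz,
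$$\|S\|_{\Gamma_i}^2\ge\alpha^2Z_i^2. \tag{14}$$
Taking expectations also shows that $H\ge\alpha^2\ge1/(8k)$.

Now fix $R$, and let $m\to\infty$ through fourth powers divisible by $q^\ell$. Discretize $(0,1]$ into $m$ equal *ordinary* values. For each $i$, insert $k_0$ *marker* values of type $i$, as follows:

- Every marker of type $i$ lies within distance $o(1)$ of an interior point of $\Gamma_i$, and every such point receives at least one.
- Any two markers are separated by at least $\sqrt m$ ordinary values.
- In block $\zeta$, a marker of type $i$ has mass $m^{-1/4}(2+\zeta_i)$.

Rescale the ordinary masses so that each block has total mass one. All masses are rational, so they are realized by a suitable block size $b$. Interval masses agree with those of the continuous layout up to $o(1)$, so the bounds on $H$ persist up to $o(1)$.

Measure sample frequencies in units of $bm^{-1/4}$. A marker of type $i$ has integer frequency $2R+Z_i\ge R$. The vector of ordinary frequencies has Euclidean norm $o(1)$. Suppose that $Z_i$ is the unique maximum of $Z_1,\dots,Z_\ell$.

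For large $m$, maxdiff places its $k-1=2k_0$ separators on the two sides of the markers of type $i$. We claim that v-opt does the same.

V-opt maximizes the sum over buckets of the squared total frequency divided by the number of values. This objective is the squared norm of a projection, so deleting the ordinary frequencies changes it by $o(1)$. Buckets with at least $\sqrt m/2$ values then contribute $o(1)$.

A smaller bucket contains at most one marker. If it contains one, it uses two separators that it shares with no other such bucket. So there are at most $k_0$ of these buckets. Each contributes its marker's squared frequency divided by its size. For large $m$, the unique optimum therefore isolates the $k_0$ most frequent markers, as claimed.

The resulting partition agrees with $\Gamma_i$ up to intervals of mass $o(1)$. By (14), both algorithms have
$$E\Delta_{var}^2\ge\frac{k\alpha^2}{R^2}\,E\big[(\max_iZ_i)^2\,\mathbf 1\{\text{the maximum is unique}\}\big]-o(1).$$

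As $R\to\infty$, the vector $(Z_i/\sqrt R)_i$ converges to $\ell$ independent standard normals. The maximum of these normals has second moment $(2-o(1))\ln\ell$, and $\ln\ell=\ln\ln k-O_q(1)$. Choosing $q$, $k$, $R$ and $m$ large, in this order, proves the theorem. □

On these tables, Theorem 1 with $h=H$ and $R\ge k^2$ gives the matching upper bound $(2+o(1))(kH/R)\ln\ln k$. By (1), the cross-validation error obeys the same asymptotics.

## 5. CONCLUSIONS

When separators may depend on the sample, the worst-case expected squared error over tables with $H\le h\le1$ has order $kh\Lambda(h)/R$ for large $R$. The upper bound already holds for $R\ge1/h$. Equi-depth histograms avoid the factor $\Lambda(h)$. Maxdiff and v-opt histograms can incur its $\ln\ln k$ term with the sharp constant 2.

Some questions remain. Theorem 5 uses very large blocks, and we do not know the worst case for maxdiff at a fixed block size. Our cost bound for the two-phase algorithm has one more factor of $\Lambda$ than would be needed if $H$ were known. We have not optimized the absolute constants or evaluated the algorithm experimentally.
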